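\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rst}{R^{\mathrm{st}}}
\newcommand{\Rob}{R^{\mathrm{obl}}}
\newcommand{\Rpub}{R^{\mathrm{pub}}}

\title{Rustichini's Regret with Infinitely Many Outcomes}
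\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partial monitoring with $k$ actions and an arbitrary outcome space under Rustichini's regret. \citet{lattimore22} proved that an information ratio determines the regret exponent, and that a stationary adversary attains it, whenever the regret is the standard one or the outcome space is finite. We characterize learnability in the remaining case: a game has sublinear regret against all fixed outcome sequences if and only if it has sublinear regret against i.i.d.\ outcomes. No regularity assumption is needed. The reduction rests on \emph{fixed-point batching}, which never estimates a loss. The quantitative theory, in contrast, breaks down. The information ratio can predict $\sqrt n$ regret in a game whose regret is linear, and with random signals there are games with stationary regret $O(\log n)$ and adversarial regret $n^{1-O(1/\log k)}$. Finally, the same tools show that Blackwell's condition suffices for approachability in every normed space when the learner has $k$ actions. The optimal rate lies between $n^{-1/k}$ and $n^{-O(1/\log k)}$.
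\end{abstract}

\section{Introduction}

Many systems act without ever learning what their actions cost. A transmitter, for instance, may sense the traffic around it but not whether its message arrived. Competing with the best action in hindsight can then be impossible, since two environments may produce the same observations and favor different actions. \citet{rustichini99} proposed a benchmark suited to this situation: the smallest loss that could be guaranteed with advance knowledge of the average distribution of the observations. He proved that it is asymptotically attainable in every finite game. Environments such as waveforms, texts or user histories do not come from a fixed finite set, however. We determine when the benchmark is attainable for arbitrary outcome spaces.

\noindent\textbf{Protocol.}
In round $t\in[n]$, an outcome $z_t$ is drawn from a distribution $x_t$ chosen by the adversary. The learner chooses a distribution $\pi_t$ over $k$ actions, draws an action, and receives a signal that depends on the action and the outcome. It sees neither the outcome nor the loss. Let $V(\pi,x)$ be the largest expected loss of $\pi$ among outcome distributions that produce the same signal laws as $x$. The regret compares $\sum_tV(\pi_t,x_t)$ with $n\min_\pi V(\pi,\bar x)$, where $\bar x$ is the average of the $x_t$.

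\noindent\textbf{Adversary regimes.}
A \emph{stationary} adversary uses one distribution in all rounds. An \emph{oblivious} adversary fixes an arbitrary sequence in advance, and is our main subject. A \emph{public} adversary may also react to the learner's past realized actions.

\noindent\textbf{The open case.}
\citet{lattimore22} showed that the exponent of the minimax regret is determined by a one-round information ratio, and is the same for stationary and oblivious adversaries. His theorem covers the standard regret with arbitrary outcomes, and Rustichini's regret with finitely many outcomes. It leaves out Rustichini's regret with infinitely many outcomes. To our knowledge, no necessary and sufficient condition for sublinear regret was known in that case.

\noindent\textbf{Beyond estimating losses.}
For a finite game the benchmark is a minimum of finitely many linear functions of $\bar x$. A learner can estimate these functions and hedge among them, at a cost that grows with their number. Alternatively, it can estimate $V(\cdot,x)$ on blocks of rounds and run a gradient method. Neither approach is available in general. There may be infinitely many linear pieces, and it may be easy to find a minimizer of $V(\cdot,x)$ from samples while $V(\cdot,x)$ itself cannot be estimated.

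\noindent\textbf{Fixed-point batching.}
Our learner uses only the ability to find a good action for a \emph{mixture} of past blocks. It places a grid on the action simplex and stores each block at the grid point played during that block. When all grid points are occupied, a fixed-point theorem provides a mixture of neighboring blocks whose good action is close to the actions that were played on them. That mixture has small regret, whatever the hidden losses were. Removing it frees a grid point for the next block.

\noindent\textbf{Contributions.}
Table~\ref{tab:results} places our results next to the known cases.
\begin{itemize}
\item \emph{(Characterization of learnability)} In every game with finitely many actions, three properties are equivalent: sublinear oblivious regret, sublinear stationary regret, and identifiability of a near-optimal action from samples. Polynomial rates remain polynomial (Theorem~\ref{thm:main}).
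\item \emph{(Separation of rates)} The information ratio does not determine the exponent (Theorem~\ref{thm:hopeless}). Neither does the stationary regret: it can be $O(\log n)$ while the oblivious exponent is arbitrarily close to one (Theorem~\ref{thm:rates}). The latter example uses random signals.
\item \emph{(Obliviousness is necessary)} A four-action game with stationary regret $O(\sqrt n)$ has linear regret against a public adversary (Theorem~\ref{thm:public}).
\item \emph{(Approachability in any norm)} With $k$ actions for the learner, every closed convex set satisfying Blackwell's condition is approachable at rate $O(kn^{-1/k})$, for any payoff space and any set of outcomes. The exponent must tend to zero with $k$ (Theorem~\ref{thm:approach}).
\end{itemize}

\noindent\textbf{Technical Challenge.}
For the lower bounds, the adversary must always announce an action that is optimal for the entire past, while keeping the past losses hidden. It must do so at a growing number of time scales, in an action space of fixed dimension. We let all scales share the same coordinates, and use one additional coordinate to cancel the interference between them.

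\section{Related Works}

For the standard regret, finite partial monitoring games were classified by \citet{bartok14}. For Rustichini's regret in finite games, \citet{lugosi08} gave the first explicit strategies, with regret $\tilde O(n^{4/5})$. Like them, we divide time into blocks and explore at random within each block. The worst-case optimal exponent $2/3$ was reached through calibration and approachability \citep{perchet11,kwon17}, and \citet{perchet11} also treats compact outcome sets under regularity assumptions. The closest work is \citet{lattimore22}, whose definition of regret we follow. He works with deterministic signals, while we also allow random ones, as \citet{lugosi08} do. Approachability \citep{blackwell56} has been extended to spaces of random variables \citep{lehrer03} and to Banach spaces with suitable martingale convergence \citep{rakhlin11}. \citet{dann23} obtain $\ell_\infty$ rates that are independent of the number of objectives but depend on the dimensions of both players' action sets, and \citet{bernstein15} use only a response map, in Euclidean space. Fixed points on a triangulated simplex are a familiar tool in deterministic calibration \citep{kakade08}, where the triangulated set consists of forecasts of the outcome. For $k=2$, our batching rule resembles the predictor of \citet{arunachaleswaran25} for distance to calibration. Our lower bounds let the loss of a round depend on the whole future path, as in the trees of \citet{shao26}, who also introduce the term ``public'' in the sense used here. Reusing coordinates across scales is a classical device in embedding theory \citep{nash54,assouad83}. Our two four-action examples adapt the birthday argument from distribution testing \citep{batu13} and the binary-search attack on sampling of \citet{beneliezer20}.

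\begin{table}[t]
\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
 & & Information ratio & \multicolumn{2}{c}{Stationary and oblivious agree on}\\
Regret & Outcomes & gives the exponent & the exponent & sublinearity\\
\midrule
Standard & arbitrary & yes & yes & \\
Rustichini & finite & yes & yes & yes (always sublinear)\\
\midrule
Rustichini & arbitrary & no (Thm.~\ref{thm:hopeless}) & no (Thm.~\ref{thm:rates}) & yes (Thm.~\ref{thm:main})\\
\bottomrule
\end{tabular}
\caption{The first two rows are due to \citet{lattimore22} and \citet{rustichini99}. Theorem~\ref{thm:hopeless} uses deterministic signals, Theorem~\ref{thm:rates} uses random signals, and Theorem~\ref{thm:main} covers both.}
\label{tab:results}
\end{table}

\section{Formal Definition}

A game consists of $k\ge2$ actions, an outcome set $\Z$, a signal set $\Sigma$, a loss $\ell:[k]\times\Z\to[0,1]$, and a finitely supported distribution $S(a,z)$ on $\Sigma$ for each pair $(a,z)$. The sets $\Z$ and $\Sigma$ are arbitrary. Signals are \emph{deterministic} if every $S(a,z)$ is a point mass. Let $\Delta_k$ be the simplex over the actions and $\K$ the set of finitely supported distributions on $\Z$. We extend $\ell$ and $S$ linearly.

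Write $x\equiv y$ if $S(a,x)=S(a,y)$ for all $a$, and define
\[
V(\pi,x):=\sup_{y\in\K:\,y\equiv x}\ell(\pi,y),\qquad
V^\star(x):=\min_{\pi\in\Delta_k}V(\pi,x),\qquad
\Gap(\pi,x):=V(\pi,x)-V^\star(x).
\]
As a supremum of linear functions with coefficients in $[0,1]$, $V(\cdot,x)$ is convex and $1$-Lipschitz in $\|\cdot\|_1$. Since $\equiv$ is preserved by mixtures, $V(\pi,\cdot)$ is concave, and hence so is $V^\star$.

\noindent\textbf{Protocol.}
The learner knows the game and the horizon $n$. It chooses $\pi_t\in\Delta_k$ as a function of its past actions and signals and of a private random seed with finitely many values. Then $a_t\sim\pi_t$ and $z_t\sim x_t$ are drawn independently, and the learner observes $\sigma_t\sim S(a_t,z_t)$.

\begin{definition}[Rustichini's regret]
The regret of a learner against an adversary is
\[
\E\Big[\sum_{t=1}^nV(\pi_t,x_t)-nV^\star\Big(\frac1n\sum_{t=1}^nx_t\Big)\Big].
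\]
Its minimax value is denoted by $\Rst_n$ when the adversary chooses one $x\in\K$ and sets every $x_t=x$, and by $\Rob_n$ when it fixes $(x_t)\in\K^n$ in advance. It is denoted by $\Rpub_n$ when $x_t$ may depend on $a_1,\dots,a_{t-1}$ and on the adversary's own coins.
\end{definition}

\begin{remark*}
Clearly $0\le\Rst_n\le\Rob_n\le\Rpub_n$. Since $\ell\le V$, our upper bounds also hold when the learner is charged its actual loss $\ell(a_t,z_t)$.
\end{remark*}

\section{Oblivious Adversaries}

\subsection{A First Example}

We first show that neither Rustichini's theorem nor the information-ratio formula extends to infinite games. For a finitely supported prior $\mu$ on $\K$ with mean $\bar x$, \citet{lattimore22} defines
\[
I(\pi,\mu):=\sum_a\pi(a)\sum_{x\in\mathrm{supp}\,\mu}\mathrm{KL}\big(S(a,\bar x)\,\|\,S(a,x)\big),\qquad
\Psi^\lambda(\mu):=\min_\pi\frac{(\E_{x\sim\mu}\Gap(\pi,x))^\lambda}{I(\pi,\mu)},
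\]
with $0/0=0$. In the cases he covers, the regret exponent is $1-1/\lambda_\star$. Here $\lambda_\star$ is the infimum of those $\lambda>1$ for which $\Psi^\lambda$ is bounded over priors with at most as many atoms as $V^\star$ has linear pieces.

\begin{theorem}[Failure of the Information Ratio]
\label{thm:hopeless}
There is a game with four actions and deterministic signals in which $\Psi^2(\mu)\le2$ for every $\mu$, while $\Rst_n\ge n/4$ for every $n$.
\end{theorem}

\begin{proofsketch}
An outcome is a pair of integers, of which the learner sees one. The best action depends on the total variation distance between the two marginals. This distance is Lipschitz, which bounds the ratio. It cannot be estimated on an unbounded alphabet, which forces linear regret. See Appendix~\ref{app:hopeless}.
\end{proofsketch}

\subsection{Fixed-Point Batching}

We describe our main tool without reference to losses. Items $1,2,\dots$ arrive one at a time, and a point $p_j\in\Delta_k$ must be chosen before item $j$ arrives. Each probability vector $\lambda$ over the items has a nonempty convex set $\Gamma(\lambda)\subseteq\Delta_k$ of \emph{responses}. This set becomes known once all items in the support of $\lambda$ have arrived. We assume that $\Gamma$ has a closed graph.

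For an integer $m\ge1$, let $G_m:=\{p\in\Delta_k:mp\in\mathbb Z^k\}$, so that $|G_m|\le(m+1)^{k-1}$. The standard Freudenthal triangulation of $\Delta_k$ has vertex set $G_m$, and its simplices have $\ell_1$-diameter at most $k/m$. Let $(\beta_p(q))_{p\in G_m}$ be the barycentric coordinates of $q\in\Delta_k$ in this triangulation. They are continuous in $q$, and at most $k$ of them are nonzero.

\begin{algorithm}[t]
\caption{Fixed-Point Batching (FPB)}
\label{alg:fpb}
\SetKwInOut{Initialize}{Initialize}
\Initialize{every point of $G_m$ is vacant}
\For{$j=1,2,\dots$}{
choose any vacant $p_j\in G_m$\;
receive item $j$ and store it at $p_j$, with remaining mass $r_j\gets1$\;
\If{no point of $G_m$ is vacant}{
for $q\in\Delta_k$, let $\lambda(q)$ give weight $\beta_p(q)$ to the item stored at $p$, for each $p\in G_m$\;
find $q$ with $q\in\Gamma(\lambda(q))$, and set $\lambda\gets\lambda(q)$\;
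set $\alpha\gets\min\{r_i/\lambda_i:\lambda_i>0\}$ and record the batch $(\alpha,\lambda,q)$\;
update $r\gets r-\alpha\lambda$, and vacate every point whose item has mass $0$\;
}}
\end{algorithm}

\begin{lemma}[Batching]
\label{lem:batch}
Algorithm~\ref{alg:fpb} is well defined. After any number of items, its batches $(\alpha_i,\lambda^i,q_i)$ and its vector $r$ of remaining masses satisfy:
\begin{enumerate}
\item[(i)] $q_i\in\Gamma(\lambda^i)$, and $\lambda^i$ has at most $k$ nonzero entries;
\item[(ii)] $\|p_j-q_i\|_1\le k/m$ whenever $\lambda^i_j>0$;
\item[(iii)] $\sum_i\alpha_i\lambda^i_j+r_j=1$ for every item $j$, with $\alpha_i>0$, $r\ge0$ and $\|r\|_1\le(m+1)^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
When no point is vacant, $q\mapsto\lambda(q)$ is continuous on all of $\Delta_k$. Hence $q\mapsto\Gamma(\lambda(q))$ has a fixed point by Kakutani's theorem. Stored items have positive mass, so $\alpha>0$. The update keeps $r$ nonnegative and exhausts at least one item, so a point is vacant for the next item. Parts (i) and (ii) hold because $\beta_p(q)>0$ only at vertices of a simplex containing $q$. Every update preserves the identity in (iii). Finally, only stored items have positive mass, and there are at most $|G_m|$ of them.
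\end{proof}

\subsection{A Characterization of Learnability}

\begin{definition}[Identification complexity]
For $\varepsilon\in(0,1)$, let $s(\varepsilon)$ be the least integer $s\ge1$ for which there is a map $\phi:\Sigma^{k\times s}\to\Delta_k$ such that
\[
\E\,\Gap(\phi(\sigma),x)\le\varepsilon\qquad\text{for all }x\in\K,
\]
where the entries $\sigma_{a,i}\sim S(a,x)$ are independent. If there is no such $s$, set $s(\varepsilon)=\infty$.
\end{definition}

\begin{theorem}[Learnability Determined by Identification]
\label{thm:main}
For every game with $k$ actions, the following are equivalent:
\[
\text{(a) }\Rob_n=o(n);\qquad\text{(b) }\Rst_n=o(n);\qquad\text{(c) }s(\varepsilon)<\infty\text{ for all }\varepsilon\in(0,1).
\]
Quantitatively, $\Rst_n<\varepsilon n$ implies $s(\varepsilon)\le n$. Moreover, for a constant $C_k$ depending only on $k$,
\begin{equation}
\label{eq:main}
\Rob_n\le10\,\varepsilon n\qquad\text{whenever}\qquad n\ge C_k\,s(\varepsilon)^2\,\varepsilon^{-(k+5)}\log^2\frac{2s(\varepsilon)}{\varepsilon}.
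\end{equation}
\end{theorem}

\begin{proofsketch}
A stationary learner yields an identification rule by averaging its plays. For \eqref{eq:main}, let $\rho(x):=\E\,\phi(\sigma)$, which is $\varepsilon$-optimal at $x$ by convexity. We divide time into blocks and collect signals at random rounds of each block. These give an estimate of $\rho$ on all mixtures of $k$ blocks that is continuous in the weights, and we use it as the response in FPB.

Each batch was played close to a good action for its own mixture. Concavity of $V(\pi,\cdot)$ bounds the loss of the batch by the benchmark of that mixture. Concavity of $V^\star$ then bounds the sum of these benchmarks by the overall benchmark. The full proof is in Appendix~\ref{app:main}.
\end{proofsketch}

\begin{corollary}[Polynomial Rates Are Preserved]
\label{cor:poly}
If $\Rst_n=O(n^\beta)$ with $0\le\beta<1$, then $\Rob_n=\tilde O(n^{1-1/d})$, where $d=k+5+2/(1-\beta)$.
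\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $s(\varepsilon)=O(\varepsilon^{-1/(1-\beta)})$. Substitute this into \eqref{eq:main}.
\end{proof}

\subsection{Finite Signal Sets: an Application}

With finitely many signals the criterion becomes geometric. Let $D(x,y):=\max_a\TV(S(a,x),S(a,y))$.

\begin{corollary}
If $\Sigma$ is finite, then $\Rob_n=o(n)$ if and only if the following holds. For every $\varepsilon>0$ there is $\delta>0$ such that each $X\subseteq\K$ of $D$-diameter at most $\delta$ admits a $\pi$ with $\sup_{x\in X}\Gap(\pi,x)\le\varepsilon$.
\end{corollary}

\begin{proof}
Suppose that $s:=s(\varepsilon/2)$ is finite, and let $\rho(x):=\E\,\phi(\sigma)$. Then $\Gap(\rho(y),y)\le\varepsilon/2$ for all $y$, and $\|\rho(x)-\rho(y)\|_1\le2ks\,D(x,y)$. So we may take $\delta=\varepsilon/(4ks)$ and $\pi=\rho(x)$ for any $x\in X$.

Conversely, suppose that the condition holds. Given a sample, let $X$ consist of all $y\in\K$ whose signal laws are within $\delta/2$ of the empirical ones, and output the corresponding $\pi$. Since $\Sigma$ is finite, some sample size independent of $x$ ensures that $x\in X$ with probability at least $1-\varepsilon$. Thus $s(2\varepsilon)<\infty$. Now apply Theorem~\ref{thm:main}.
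\end{proof}

\section{Separations between Adversaries}

\subsection{Hidden Cuts}

The exponent in Corollary~\ref{cor:poly} deteriorates with $k$. The next lemma is the reason that some deterioration is unavoidable. It describes a process that always reveals a point satisfying all past linear constraints, although no point is safe from the next one. Write $u_+:=\max(u,0)$.

\begin{lemma}[Hidden Cuts]
\label{lem:cuts}
Let $k\ge4$ and $b:=k-2$. There is a constant $\Lambda\ge1$, depending only on $k$, with the following property. For every $L\ge1$ and $T:=b^L-1$, there is a finite set $W_L$ of \emph{worlds}. Each $w\in W_L$ has histories $h_0(w),\dots,h_T(w)$, points $q_0^w,\dots,q_T^w\in\Delta_k$, and affine functions $f_1^w,\dots,f_T^w:\Delta_k\to[-1,1]$ such that:
\begin{enumerate}
\item[(i)] $h_0$ is constant, and $h_t(w)$ determines $t$, $q_t^w$ and the earlier histories of $w$;
\item[(ii)] $f_t^w(q_s^w)\le0$ whenever $1\le t\le s\le T$;
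\item[(iii)] if $w$ is uniform on $W_L$, then for all $t\in[T]$ and $\pi\in\Delta_k$,
\[
\E\big[f_t^w(\pi)_+\mid h_{t-1}(w)\big]\ge\gamma_L:=128^{-L}/\Lambda.
\]
\end{enumerate}
\end{lemma}

\begin{proofsketch}
The rounds are the leaves of a $b$-ary tree of depth $L$, and a world assigns a sign to every node. When the $j$-th child of a node is completed, its sign is revealed and the current point takes a step with that sign in coordinate $j$. The steps shrink by a factor $8$ per level. One extra coordinate keeps each step inside a hyperplane determined by the coarser levels.

If the $L$ nodes on the path to a leaf share a sign, then all future points lie strictly on one side of a known hyperplane. Each side has conditional probability $2^{-L}$, so the learner cannot avoid both constraints. See Appendix~\ref{app:cuts}.
\end{proofsketch}

\subsection{Separation between Stationary and Oblivious Rates}

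\begin{theorem}[Stationary $\ne$ Oblivious Exponents]
\label{thm:rates}
For every $k>130$ there is a game with $k$ actions, whose random signals do not depend on the action, such that for all $n\ge k$,
\[
\Rst_n\le\frac{1+\ln n}{2}\qquad\text{and}\qquad\Rob_n\ge c_k\,n^{1-7/\log_2(k-2)},
\]
where $c_k>0$ depends only on $k$.
\end{theorem}

\begin{proofsketch}
An outcome specifies a world $w$ and a time $t$. Its worst-case loss is $(1+f_t^w(\pi)_+)/2$, and its signal shows $(t,q_t^w)$. With small probability the signal also shows $w$, so the signal law determines the world. We add outcomes under which every action is optimal whenever two worlds are mixed.

Against a stationary adversary it suffices to play the point with the latest time seen so far. An oblivious adversary presents the times in order, and Lemma~\ref{lem:cuts}(iii) applies in each round. See Appendix~\ref{app:rates}.
\end{proofsketch}

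\begin{remark*}
Consider the $k$-action games with stationary regret $n^{o(1)}$. By Theorem~\ref{thm:rates} and Corollary~\ref{cor:poly}, the supremum of their oblivious exponents lies between $1-7/\log_2(k-2)$ and $1-1/(k+7)$.
\end{remark*}

\subsection{Separation between Oblivious and Public Learnability}

The proof of Theorem~\ref{thm:main} uses obliviousness to make the sampled rounds representative of their block. This assumption cannot be removed.

\begin{theorem}[Oblivious $\ne$ Public Learnability]
\label{thm:public}
There is a game with four actions and deterministic signals in which $\Rst_n=O(\sqrt n)$ and $\Rob_n=o(n)$, but $\Rpub_n\ge n/4$.
\end{theorem}

\begin{proofsketch}
An outcome is a pair of binary strings, of which the learner sees one. The learner may bet that one string is a prefix of the other. The worst-case value of this bet is determined by a VC class, so it can be estimated from i.i.d.\ signals. A public adversary keeps extending whichever string the learner saw, so that all observations lie on one path even when every bet loses. See Appendix~\ref{app:public}.
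\end{proofsketch}

\section{Approachability in Arbitrary Normed Spaces}

Let $U:[k]\times\Z\to\mathbb B$ take values in the unit ball of a real normed space $\mathbb B$, and extend it bilinearly. In each round the learner chooses $\pi_t\in\Delta_k$ and then observes $z_t\in\Z$. Its average payoff is $\bar U_n:=\frac1n\sum_tU(\pi_t,z_t)$, which is evaluated at the mixed actions. A closed convex set $C\subseteq\mathbb B$ satisfies \emph{Blackwell's condition} if for every $x\in\K$ some $\pi\in\Delta_k$ has $U(\pi,x)\in C$.

\begin{theorem}[Approachability with $k$ Actions]
\label{thm:approach}
\leavevmode
\begin{enumerate}
\item[(a)] Under Blackwell's condition, for every $n\ge4^k$ there is a deterministic learner with $\mathrm{dist}(\bar U_n,C)\le(2k+2)\,n^{-1/k}$ on every outcome sequence.
\item[(b)] For every $k\ge4$ there are $c_k>0$ and infinitely many $n$ with the following property. Some finite game with payoffs in $\ell_\infty$ satisfies Blackwell's condition, yet every learner has $\E\,\mathrm{dist}(\bar U_n,C)\ge c_k\,n^{-14/\log_2(k-2)}$ on some outcome sequence.
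\end{enumerate}
\end{theorem}

\begin{proofsketch}
For (a), run FPB with the rounds as items and with the responses given by Blackwell's condition. For (b), use one objective for each world of Lemma~\ref{lem:cuts} and each subset of the rounds. See Appendix~\ref{app:approach}.
\end{proofsketch}

\section{Conclusion}

With finitely many actions, Rustichini's benchmark is attainable against oblivious adversaries exactly when a near-optimal action can be identified from i.i.d.\ signals. This equivalence preserves polynomial rates but not their exponents, and it fails for public adversaries. Two quantitative questions remain open. Our bounds leave a gap between $1/k$ and $1/\log k$ in the exponent. We also do not know whether the stationary and oblivious exponents can differ when the signals are deterministic.

\begin{thebibliography}{99}\small

\bibitem[Arunachaleswaran et~al.(2025)]{arunachaleswaran25}
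E.~R. Arunachaleswaran, N.~Collina, A.~Roth, and M.~Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. In \emph{SODA}, 2025.

\bibitem[Assouad(1983)]{assouad83}
P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 111, 1983.

\bibitem[Bart\'ok et~al.(2014)]{bartok14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring---classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Batu et~al.(2013)]{batu13}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 60(1), 2013.

\bibitem[Ben-Eliezer and Yogev(2020)]{beneliezer20}
O.~Ben-Eliezer and E.~Yogev. The adversarial robustness of sampling. In \emph{PODS}, 2020.

\bibitem[Bernstein and Shimkin(2015)]{bernstein15}
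A.~Bernstein and N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Blackwell(1956)]{blackwell56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem[Dann et~al.(2023)]{dann23}
C.~Dann, Y.~Mansour, M.~Mohri, J.~Schneider, and B.~Sivan. Pseudonorm approachability and applications to regret minimization. In \emph{ALT}, 2023.

\bibitem[Devroye and Lugosi(2001)]{devroye01}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Kakade and Foster(2008)]{kakade08}
S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Kwon and Perchet(2017)]{kwon17}
J.~Kwon and V.~Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. In \emph{AISTATS}, 2017.

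\bibitem[Lattimore(2022)]{lattimore22}
T.~Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022. arXiv:2202.10997.

\bibitem[Lehrer(2003)]{lehrer03}
E.~Lehrer. Approachability in infinite dimensional spaces. \emph{International Journal of Game Theory}, 31, 2003.

\bibitem[Lugosi et~al.(2008)]{lugosi08}
G.~Lugosi, S.~Mannor, and G.~Stoltz. Strategies for prediction under imperfect monitoring. \emph{Mathematics of Operations Research}, 33(3), 2008.

\bibitem[Nash(1954)]{nash54}
J.~Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60(3), 1954.

\bibitem[Perchet(2011)]{perchet11}
V.~Perchet. Internal regret with partial monitoring: calibration-based optimal algorithms. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Rakhlin et~al.(2011)]{rakhlin11}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: beyond regret. In \emph{COLT}, 2011.

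\bibitem[Rustichini(1999)]{rustichini99}
A.~Rustichini. Minimizing regret: the general case. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Shao et~al.(2026)]{shao26}
S.~Shao, C.~Fang, Z.~Lin, and D.~Tao. Partial feedback online learning. arXiv preprint, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of the Failure of the Information Ratio}
\label{app:hopeless}

\noindent\textbf{Betting games.}
Theorems~\ref{thm:hopeless} and~\ref{thm:public} use the same template. Given a set $\Omega$ and a subset $\mathcal B\subseteq\Omega^2$, let $\Z:=\Omega^2$. The actions are $\{\mathrm{bet},\mathrm{pass}\}\times\{1,2\}$, and the second component selects which coordinate of the outcome is observed. Betting costs $\one\{z\in\mathcal B\}$ and passing costs $1/2$.

Let $x^{(1)},x^{(2)}$ be the marginals of $x$, and let $\kappa(x)$ be the largest probability of $\mathcal B$ under a coupling of these marginals. Then
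\[
V(\pi,x)=\pi(\mathrm{bet})\,\kappa(x)+\pi(\mathrm{pass})/2,\qquad V^\star(x)=\min\{\kappa(x),1/2\}.
\]
In particular, for any number $\hat\kappa$, the rule that bets exactly when $\hat\kappa\le1/2$ has gap at most $|\hat\kappa-\kappa(x)|$.

\begin{proof}[Proof of Theorem~\ref{thm:hopeless}]
Take $\Omega=\mathbb N$ and let $\mathcal B$ be the diagonal, so that $\kappa(x)=1-\TV(x^{(1)},x^{(2)})$.

\paragraph{The information ratio.}
Given $\mu$, let $\pi$ use the rule above with $\hat\kappa=\kappa(\bar x)$, and observe a uniformly random coordinate. Put $d_j(x):=\TV(x^{(j)},\bar x^{(j)})$. Then $\Gap(\pi,x)\le d_1(x)+d_2(x)$. By Pinsker's inequality,
\[
I(\pi,\mu)\ge\sum_{x\in\mathrm{supp}\,\mu}\big(d_1(x)^2+d_2(x)^2\big)\ge\frac12\max_{x\in\mathrm{supp}\,\mu}\Gap(\pi,x)^2.
\]
Hence $\Psi^2(\mu)\le2$.

\paragraph{The regret.}
Draw $\omega_1,\dots,\omega_N,\omega_1',\dots,\omega_N'$ independently and uniformly from $[N^3]$. For a uniform index $i\in[N]$, let $x$ be the law of $(\omega_i,\omega_i)$ and $x'$ the law of $(\omega_i,\omega_i')$. Then $\kappa(x)=1$, and $\kappa(x')=0$ with probability at least $1-1/N$.

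The $n$ indices drawn during play are distinct with probability at least $1-n^2/N$. Given this event, the signals are i.i.d.\ uniform on $[N^3]$ in both cases, whichever coordinates are observed. A bet has gap $1/2$ at $x$, and a pass has gap $1/2$ at $x'$ when $\kappa(x')=0$. So the two expected regrets sum to at least $n/2-o(1)$ as $N\to\infty$. This gives $\Rst_n\ge n/4$.
\end{proof}

\section{Proof of the Characterization of Learnability}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (a)$\Rightarrow$(b) is immediate. The two quantitative statements give (b)$\Rightarrow$(c) and (c)$\Rightarrow$(a), so it suffices to prove them.

\paragraph{From stationary regret to identification.}
Fix a learner with regret at most $\varepsilon n$ against every stationary adversary. Given $\sigma\in\Sigma^{k\times n}$, simulate the learner, answering action $a$ in round $t$ with $\sigma_{a,t}$. Let $\phi(\sigma)$ be the expectation of $\frac1n\sum_t\pi_t$ over its seed and its action draws. If the entries $\sigma_{a,t}\sim S(a,x)$ are independent, the simulation has the law of a play against $x$. Convexity of $\Gap(\cdot,x)$ gives $\E\,\Gap(\phi(\sigma),x)\le\varepsilon$.

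\paragraph{Parameters.}
We now prove \eqref{eq:main}. Let $s:=s(\varepsilon)$, let $\phi$ be a corresponding rule, and let $\rho(x):=\E\,\phi(\sigma)$ be its mean output under $x$. By convexity,
\begin{equation}
\label{eq:rho}
\Gap(\rho(x),x)\le\varepsilon\qquad\text{for all }x\in\K.
\end{equation}
Set
\begin{gather*}
m:=\lceil k/\varepsilon\rceil,\qquad B:=\lceil(m+1)^{k-1}/\varepsilon\rceil,\qquad Q:=\lceil k^2s/\varepsilon\rceil,\\
M:=\Big\lceil\frac{2}{\varepsilon^2}\ln\frac{(2B(Q+1))^k}{\varepsilon}\Big\rceil,\qquad N:=kMs.
\end{gather*}
For a suitable $C_k$, the hypothesis of \eqref{eq:main} implies $n\ge B\lceil N^2/\varepsilon\rceil$. Form $B$ consecutive blocks of length $H:=\lfloor n/B\rfloor\ge N^2/\varepsilon$. Fewer than $B\le\varepsilon n$ rounds remain, and in these the learner plays arbitrarily.

Fix the adversary's sequence. Let $x^j$ be the average of $x_t$ over block $j$, and write $x^\lambda:=\sum_j\lambda_jx^j$.

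\paragraph{Signal tables.}
For each block $j$ and each $(a,u,i)\in[k]\times[M]\times[s]$, the learner draws in advance an independent uniform round $\tau^j_{a,u,i}$ of block $j$. A block is \emph{kept} if its $N$ sampled rounds are distinct. It fails to be kept with probability at most $N^2/H\le\varepsilon$. In a kept block, the learner plays $a$ in round $\tau^j_{a,u,i}$ and records the signal as $\sigma^j_{a,u,i}$.

For the analysis, we generate these tables in advance for \emph{all} blocks. Given the sampled rounds, draw each $\sigma^j_{a,u,i}$ independently from $S(a,x_\tau)$, where $\tau=\tau^j_{a,u,i}$. Since $(x_t)$ is fixed, using these values as the signals in kept blocks does not change the law of the play. Without conditioning on the sampled rounds, all table entries are independent, and $\sigma^j_{a,u,i}\sim S(a,x^j)$.

For a probability vector $\lambda$ on $[B]$, define
\[
\hat\rho(\lambda):=\frac1M\sum_{u=1}^M\ \sum_{J\in[B]^{k\times s}}\Big(\prod_{a,i}\lambda_{J_{a,i}}\Big)\,\phi\Big(\big(\sigma^{J_{a,i}}_{a,u,i}\big)_{a,i}\Big)\in\Delta_k.
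\]
This is a polynomial in $\lambda$. Its value depends only on the tables of the blocks in the support of $\lambda$.

\begin{claim}
\label{clm:uniform}
With probability at least $1-\varepsilon$, we have $\|\hat\rho(\lambda)-\rho(x^\lambda)\|_1\le3\varepsilon$ for all $\lambda$ with at most $k$ nonzero entries.
\end{claim}

\begin{proof}
Fix $\lambda$. If the indices $J_{a,i}$ are drawn independently from $\lambda$, then the arguments of $\phi$ are independent with laws $S(a,x^\lambda)$. So $\hat\rho(\lambda)$ is an average of $M$ independent vectors in $\Delta_k$, each with mean $\rho(x^\lambda)$. Applying Hoeffding's inequality to each of the $2^k$ sign vectors gives
\[
\Pr\big(\|\hat\rho(\lambda)-\rho(x^\lambda)\|_1>\varepsilon\big)\le2^ke^{-M\varepsilon^2/2}.
\]
At most $(B(Q+1))^k$ probability vectors have at most $k$ nonzero entries, all of them multiples of $1/Q$. By the choice of $M$, with probability at least $1-\varepsilon$ the error is at most $\varepsilon$ at all these vectors.

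Every $\lambda$ with at most $k$ nonzero entries is within $\ell_1$-distance $k/Q$ of one of them. Both $\hat\rho(\lambda)$ and $\rho(x^\lambda)$ are expectations of $\Delta_k$-valued functions under the product measure $\lambda^{\otimes ks}$, so both are $ks$-Lipschitz in $\|\cdot\|_1$. Since $k^2s/Q\le\varepsilon$, the claim follows.
\end{proof}

\paragraph{The learner.}
Run FPB with the kept blocks as items and with $\Gamma(\lambda):=\{\hat\rho(\lambda)\}$. In a kept block $j$, play $\pi_t=p_j$ in all rounds other than the sampled ones. In the other blocks, play arbitrarily.

\paragraph{Regret.}
Suppose that the event of Claim~\ref{clm:uniform} holds. Every batch $(\alpha,\lambda,q)$ then satisfies
\[
\sum_j\lambda_jV(p_j,x^j)\le\sum_j\lambda_jV(q,x^j)+\varepsilon\le V(q,x^\lambda)+\varepsilon\le V^\star(x^\lambda)+5\varepsilon.
\]
The first inequality uses Lemma~\ref{lem:batch}(ii), and the second uses concavity. The third uses $q=\hat\rho(\lambda)$, Claim~\ref{clm:uniform} and \eqref{eq:rho}. By concavity within blocks, and then by Lemma~\ref{lem:batch}(iii),
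\[
\sum_{j\text{ kept}}\ \sum_{t\in\text{block }j}V(p_j,x_t)\le H\sum_{j\text{ kept}}V(p_j,x^j)\le H\sum_i\alpha_iV^\star(x^{\lambda^i})+6\varepsilon n.
\]
Here we used $\sum_i\alpha_i\le B$ and $\|r\|_1\le\varepsilon B$.

The measure $\sum_tx_t-H\sum_i\alpha_ix^{\lambda^i}$ is a nonnegative combination of the $x_t$. Since $V^\star$ is concave and nonnegative, it follows that
\[
H\sum_i\alpha_iV^\star(x^{\lambda^i})\le nV^\star\Big(\frac1n\sum_tx_t\Big).
\]
Four further contributions remain: the sampled rounds, the blocks that are not kept, the rounds after the last block, and the failure event of Claim~\ref{clm:uniform}. Each costs at most $\varepsilon n$ in expectation. The regret is therefore at most $10\varepsilon n$.
\end{proof}

\section{Proof of the Hidden Cuts Lemma}
\label{app:cuts}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Identify $\Delta_k$ affinely with a simplex $P\subseteq\R^{b+1}$ containing $[-1,1]^{b+1}$, and set $\Lambda:=3+2\max_{y\in P}\|y\|_\infty$. Let $e_1,\dots,e_b$ be the standard basis of $\R^b$.

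\paragraph{Worlds and histories.}
A \emph{node} is a nonempty string over $[b]$ of length at most $L$, and a \emph{leaf} is a node of length $L$. Number the leaves $1,\dots,T+1$ lexicographically, and identify each leaf with its number. We write $t_l$ for the $l$-th letter of leaf $t$, and $t_{<l}$ and $t_{\le l}$ for its prefixes.

A world assigns a sign $w(v)\in\{\pm1\}$ to every node $v$. The history $h_t(w)$ consists of $t$ and the signs of those nodes all of whose leaves have number at most $t$.

\paragraph{Points.}
For a string $v$, let $\xi(v):=\sum_{l\le|v|}8^{-l}e_{v_l}$. For a leaf $t$, define
\[
d_l(t):=8^{-l}\sum_{j<t_l}w(t_{<l}\,j)\,e_j,\qquad
y(t):=\sum_{l=1}^L\big(d_l(t),\,-\langle\xi(t_{<l}),d_l(t)\rangle\big),\qquad
c(t):=(\xi(t),1).
\]
We have $\|d_l(t)\|_\infty\le8^{-l}$, $\|y(t)\|_\infty\le1/7$ and $\|c(t)\|_1\le2$. All leaves of a node $t_{<l}\,j$ with $j<t_l$ precede $t$. Hence $h_{t-1}(w)$ determines $y(t)$. Setting $q_t^w:=y(t+1)$ gives (i).

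\begin{claim}
\label{clm:side}
If the leaves $t<s$ first differ in position $l$, then
\[
w(t_{\le l})\,\langle c(t),y(s)-y(t)\rangle\ge64^{-l}/2.
\]
\end{claim}

\begin{proof}
By definition,
\[
\langle c(t),y(s)-y(t)\rangle=\sum_{i=1}^L\langle\xi(t)-\xi(s_{<i}),d_i(s)\rangle-\sum_{i=1}^L\langle\xi(t)-\xi(t_{<i}),d_i(t)\rangle.
\]
The terms with $i<l$ cancel. The two terms with $i=l$ combine to
\[
\Big\langle8^{-l}e_{t_l}+\sum_{i>l}8^{-i}e_{t_i},\ 8^{-l}\sum_{t_l\le j<s_l}w(t_{<l}\,j)\,e_j\Big\rangle,
\]
which differs from $64^{-l}w(t_{\le l})$ by at most $64^{-l}/7$. For $i>l$ we have
\[
\|\xi(t)-\xi(s_{<i})\|_1\le\tfrac{16}{7}\,8^{-l}\qquad\text{and}\qquad\|\xi(t)-\xi(t_{<i})\|_1\le\tfrac17\,8^{-l}.
\]
Since $\sum_{i>l}8^{-i}\le8^{-l}/7$, these terms contribute at most $\frac{17}{49}\,64^{-l}$ in absolute value. The claim follows from $\frac17+\frac{17}{49}<\frac12$.
\end{proof}

\paragraph{Constraints.}
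If the signs $w(t_{\le1}),\dots,w(t_{\le L})$ all equal some $\zeta\in\{\pm1\}$, set
\[
f_t^w(y):=\frac1\Lambda\Big(\frac{64^{-L}}{2}-\zeta\,\langle c(t),y-y(t)\rangle\Big).
\]
Otherwise set $f_t^w:=0$. The choice of $\Lambda$ ensures that $|f_t^w|\le1$ on $P$. Claim~\ref{clm:side}, applied to the leaves $t<s+1$, gives (ii).

For (iii), observe that $h_{t-1}(w)$ contains the sign of no prefix of $t$. So given $h_{t-1}(w)$, each of the cases $\zeta=1$ and $\zeta=-1$ has probability $2^{-L}$, while $c(t)$ and $y(t)$ are fixed. At any point, the values of $f_t^w$ in the two cases sum to $64^{-L}/\Lambda$. Their positive parts sum to at least as much. The conditional expectation is thus at least $128^{-L}/\Lambda$.
\end{proof}

\section{Proof of the Separation of Rates}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We use the worlds of Lemma~\ref{lem:cuts} for all depths $L$, regarding the sets $W_L$ as disjoint. Write $T_L:=b^L-1$, and let $f_t^w(a)$ be the value of $f_t^w$ at the $a$-th vertex of $\Delta_k$.

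\paragraph{The game.}
There are two kinds of outcomes.
\begin{itemize}
\item A \emph{regular} outcome is a triple $(w,t,\iota)$ with $w\in W_L$, $t\in[T_L]$ and $\iota\in\{0,1\}$. The loss of action $a$ is $(1+\iota f_t^w(a))/2$. The signal is $(t,q_t^w,w)$ with probability $1/(2T_L)$, and $(t,q_t^w,\bot)$ otherwise.
\item For each finitely supported distribution $y$ on regular outcomes that involves at least two worlds, there is a \emph{mixed} outcome $z_y$. Its signal law is that of $y$, and its loss is $1$ for every action.
\end{itemize}

\paragraph{The values.}
Call $x\in\K$ \emph{pure} if it is supported on regular outcomes of one world. This holds exactly when only one world appears in the support of its signal law.

If $x$ is not pure, replace each $z_y$ in it by $y$. The result $x'$ is a distribution on regular outcomes involving at least two worlds, and $x\equiv\delta_{z_{x'}}$. Hence $V(\pi,x)=1$ for all $\pi$, and every gap at $x$ is zero.

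If $x$ is pure with world $w$, let $x(t)$ be its marginal on the time. The distributions equivalent to $x$ are exactly the pure ones with the same world and the same time marginal. Maximizing over $\iota$ gives
\begin{equation}
\label{eq:pure}
V(\pi,x)=\frac12+\frac12\sum_tx(t)\,f_t^w(\pi)_+,\qquad V^\star(x)=\frac12,
\end{equation}
where the second identity follows from Lemma~\ref{lem:cuts}(ii).

\paragraph{Stationary upper bound.}
In round $j\ge2$, play the point shown in a past signal with the largest time. If $x$ is not pure, the regret is zero. If $x$ is pure, let $t^\star$ be that largest time. By \eqref{eq:pure} and Lemma~\ref{lem:cuts}(ii), the gap is at most $\frac12\sum_{t>t^\star}x(t)$. An independent draw strictly exceeds $j-1$ others with probability at most $1/j$. So the expected gap is at most $1/(2j)$, a bound that also holds for $j=1$. Summing over $j$ gives $\Rst_n\le(1+\ln n)/2$.

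\paragraph{Oblivious lower bound.}
Let $L:=\lfloor\log_bn\rfloor$ and $T:=T_L$, so that $n/(2b)\le T<n$. Draw $w$ uniformly from $W_L$, and let $x_t$ be the point mass at $(w,\min\{t,T\},1)$. The average of the $x_t$ is pure. By \eqref{eq:pure}, the regret averaged over $w$ is at least
\[
\frac12\,\E\sum_{t=1}^Tf_t^w(\pi_t)_+.
\]
With probability at least $1/2$, none of the first $T$ signals shows $w$. This event is independent of $w$ and of the learner's coins. On it, $\pi_t$ is a function of $h_{t-1}(w)$ and those coins. By Lemma~\ref{lem:cuts}(iii), the averaged regret is at least
\[
\frac{T\gamma_L}{4}\ge\frac{n^{1-7/\log_2b}}{8b\Lambda},
\]
where we used $128^L=(b^L)^{7/\log_2b}\le n^{7/\log_2b}$. Some fixed $w$ attains at least this value.
\end{proof}

\section{Proof of the Separation for Public Adversaries}
\label{app:public}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Call two binary strings \emph{comparable} if one is a prefix of the other. We use the betting game of Appendix~\ref{app:hopeless} with $\Omega=\{0,1\}^*$, and with $\mathcal B$ the set of incomparable pairs.

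\paragraph{Stationary upper bound.}
By max-flow min-cut, $\kappa(x)$ is the minimum of $2-x^{(1)}(A_1)-x^{(2)}(A_2)$ over subsets $A_1,A_2$ of the supports of the two marginals such that every pair in $A_1\times A_2$ is comparable.

If one of these sets contains two incomparable strings, then every string in the other set is a prefix of both. So at least one of the sets is a chain. Let $v$ be its longest element, or the empty string if the set is empty. That set lies in the set $\mathrm{Pre}(v)$ of prefixes of $v$, and the other lies in the set $\mathrm{Comp}(v)$ of strings comparable with $v$. Conversely, every pair in $\mathrm{Pre}(v)\times\mathrm{Comp}(v)$ is comparable. Thus
\[
\kappa(x)=2-\max_{v,\ j\in\{1,2\}}\Big(x^{(j)}(\mathrm{Pre}(v))+x^{(3-j)}(\mathrm{Comp}(v))\Big).
\]

The sets $\mathrm{Pre}(v)$ have VC dimension $1$. The sets of extensions of $v$ form a laminar family, and so have VC dimension at most $2$. Hence the sets $\mathrm{Comp}(v)$, each a union of one set of either type, form a VC class. For a VC class, the expected uniform deviation of the empirical measure of $s$ i.i.d.\ samples is $O(1/\sqrt s)$ \citep[Chapters 3--4]{devroye01}.

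Let the learner alternate between the two coordinates, and bet according to the value $\hat\kappa$ computed from the empirical marginals. Its expected gap in round $t$ is $O(1/\sqrt t)$. So $\Rst_n=O(\sqrt n)$, and Theorem~\ref{thm:main} gives $\Rob_n=o(n)$.

\paragraph{Public lower bound.}
Let $v_{t-1}$ be the string observed in round $t-1$, with $v_0$ empty. A public adversary knows this string, since it knows its own outcome and the action $a_{t-1}$. Let $\zeta_t$ be a fresh uniform bit. We consider two adversaries, which play the point masses at
\[
(v_{t-1}\zeta_t,\ v_{t-1}\zeta_t)\qquad\text{and}\qquad(v_{t-1}\zeta_t,\ v_{t-1}(1-\zeta_t)),
\]
respectively. In both cases, and for every action, the learner observes $v_{t-1}$ followed by a uniform bit. So the quantity $\nu:=\E\sum_t\pi_t(\mathrm{bet})$ is the same in both cases.

Under the first adversary all strings lie on one chain, so the benchmark is $0$ and the regret is $(n-\nu)/2$. Under the second, every bet costs $1$ and the benchmark is at most $n/2$, so the regret is at least $\nu/2$. One of the two regrets is at least $n/4$.
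\end{proof}

\section{Proof of the Approachability Bounds}
\label{app:approach}

\begin{proof}[Proof of Theorem~\ref{thm:approach}]
We prove the two parts separately.

\paragraph{Upper bound.}
Let $m:=\lfloor n^{1/k}\rfloor-1\ge n^{1/k}/2$, and write $x^\lambda:=\sum_t\lambda_t\delta_{z_t}$. Run FPB with the rounds as items, $\pi_t=p_t$, and
\[
\Gamma(\lambda):=\{\pi\in\Delta_k:U(\pi,x^\lambda)\in C\}.
\]
These sets are nonempty and convex, and $\Gamma$ has a closed graph because $C$ is closed.

By Blackwell's condition, $C$ contains a point $c_0$ of norm at most $1$. By convexity, $C$ then contains
\[
\frac1n\Big(\sum_i\alpha_iU(q_i,x^{\lambda^i})+\|r\|_1c_0\Big).
\]
By Lemma~\ref{lem:batch}, the distance from $\bar U_n$ to this point is at most
\[
\frac km+\frac{2(m+1)^{k-1}}{n}\le(2k+2)\,n^{-1/k}.
\]

\paragraph{Lower bound.}
Fix $L$, and put $n:=b^L-1$ and $\theta:=\gamma_L/2$. The outcomes are the histories $h_t(w)$ with $w\in W_L$ and $t\in[n]$. The payoff has one coordinate for each $w\in W_L$ and each $A\subseteq[n]$, given by
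\[
U(\pi,h)_{w,A}:=
\begin{cases}
\theta\,\one\{t\in A\}\,f_t^w(\pi)-\theta^2,&\text{if }h=h_t(w)\text{ for some }t,\\
-1,&\text{otherwise.}
\end{cases}
\]
These payoffs lie in the unit ball of $\ell_\infty$. Let $C$ be the nonpositive orthant.

We first verify Blackwell's condition. The histories form a tree rooted at $h_0$. Given $x\in\K$, choose a deepest history $h^\star$ whose subtree has $x$-mass at least $\theta$. Let $s$ be its time, and let $\pi$ be the point $q_s$ that it determines. Fix a coordinate $(w,A)$.
\begin{itemize}
\item If $h^\star\ne h_s(w)$, the outcomes in the subtree of $h^\star$ pay $-1$, and all other outcomes pay at most $\theta$. The coordinate is at most $-\theta+\theta=0$.
\item If $h^\star=h_s(w)$, then by Lemma~\ref{lem:cuts}(ii) every outcome pays at most $-\theta^2$, except possibly the $h_t(w)$ with $t>s$. These lie in the subtree of one child of $h^\star$, so their total mass is less than $\theta$. Each of them pays at most $\theta-\theta^2$. The coordinate is at most $-\theta^2+\theta^2=0$.
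\end{itemize}

Now draw $w$ uniformly and play $z_t=h_t(w)$. The distance from $\bar U_n$ to $C$ is at least every coordinate of $\bar U_n$. Take the coordinate $(w,A)$ with $A:=\{t:f_t^w(\pi_t)>0\}$. Since $\pi_t$ depends only on $h_{t-1}(w)$ and the learner's coins, Lemma~\ref{lem:cuts}(iii) gives
\[
\E\,\mathrm{dist}(\bar U_n,C)\ge\theta\gamma_L-\theta^2=\frac{\gamma_L^2}{4}=\frac{(n+1)^{-14/\log_2b}}{4\Lambda^2}.
\]
Some fixed $w$ attains at least this value, which completes the proof.
\end{proof}

\end{document}
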